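# Large Inventory Bounds Are the Hard Case of Lot-Sizing with Constant Capacities: Conditional Lower Bounds and a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks how far Spitzer's $\mathcal O(T^3)$ algorithm can be improved. That algorithm treats lot-sizing with a constant capacity $C$, setup and linear costs, and inventory bounds of at least $2C$. We reduce the minimum-weight triangle problem on $m$ edges to lot-sizing on $\mathcal O(m)$ periods, for any inventory bounds of at least $C$, infinite ones included. Time $\mathcal O(T^{4/3-\delta})$ is therefore impossible unless triangles can be detected in time $\mathcal O(m^{4/3-\delta})$. Under the Boolean matrix multiplication conjecture, no combinatorial algorithm runs in time $\mathcal O(T^{3/2-\delta})$. For bounds equal to $2C$, a second reduction turns time $\mathcal O(T^\alpha)$ into time $2^{5\alpha n/7}\mathrm{poly}(n)$ for MAX-3-SAT. The hardness begins exactly at the capacity: when all bounds are at most $(1-\varepsilon)C$, we solve the problem in $\mathcal O(\varepsilon^{-1}T\log^2T+T\log^3T)$ operations.

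*Keywords:* Lot-Sizing, Constant Capacities, Inventory Bounds, Fine-Grained Complexity

## 1. Introduction

In the single-item Lot-Sizing problem, a known demand must be met over $T$ periods at minimum setup, production and holding cost. With neither capacities nor inventory bounds, it is solved in time $\mathcal O(T\log T)$. We study the variant with a constant production capacity and storage upper bounds, denoted LS-CC-SUB, whose published algorithms are much slower.

Spitzer solves it in cubic time when the storage always holds at least two full batches. This suggests that large storage is the favourable case, and that further work might bring its complexity close to linear. We show that a near-linear algorithm for large storage would be a breakthrough in graph algorithms, and that such an algorithm exists for small storage.

The reason is that full batches do not change cumulative production modulo $C$. This residue acts as a memory. A demand can compare the residue with a threshold, because the comparison decides when the next batch is due. If the storage holds a whole batch, arbitrarily fine comparisons are possible. If it falls short by $\varepsilon C$, the residues just below the threshold become infeasible, and only about $1/\varepsilon$ classes of residues can be treated differently.

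### 1.1. Related work

Without inventory bounds, the constant-capacity problem was solved in $\mathcal O(T^4)$ by Florian and Klein (1971) and in $\mathcal O(T^3)$ by van Hoesel and Wagelmans (1996). Mehiri et al. (2026) recently obtained the cubic bound by another method. For the LS-CC-SUB, Wolsey (2006) gives $\mathcal O(T^4)$. Akbalik et al. (2015) reach $\mathcal O(T^3)$ under Wagner-Whitin costs, and Spitzer does so for bounds of at least $2C$. Dey and Shah (2021) bound the size of branch-and-bound trees for lot-sizing from below. We know of no earlier lower bound of the form $T^{1+\Omega(1)}$, even a conditional one, on the time needed for the LS-CC-SUB.

Several hypotheses of fine-grained complexity were refuted in 2026, among them those on all-pairs shortest paths (Alman and Vassilevska Williams, 2026) and on MAX-3-SAT (Fischer, 2026; Alman et al., 2026; Chan et al., 2026). We therefore state our results as unconditional reductions, and compare them with the best algorithms known to us.

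- A triangle in an $m$-edge graph is detected in time $m^{2\omega/(\omega+1)+o(1)}$, where $\omega$ is the matrix multiplication exponent (Alon et al., 1997). This is $m^{4/3+o(1)}$ even if $\omega=2$. The *triangle conjecture* excludes time $m^{1+o(1)}$, and its strong form excludes $\mathcal O(m^{4/3-\delta})$ (Abboud and Vassilevska Williams, 2014).
- The *Boolean matrix multiplication (BMM) conjecture* excludes combinatorial triangle detection in time $\mathcal O(n^{3-\delta})$ on $n$ vertices (Vassilevska Williams and Williams, 2018). As usual, "combinatorial" informally means that algebraic techniques such as fast matrix multiplication are not used. To our knowledge, this conjecture and both triangle conjectures remain open.
- Bringmann and Gorbachev (2026) solve MAX-3-SAT in time $\mathcal O(2^{0.9601n})$ and the exact-weight triangle problem in time $\mathcal O(n^{2.979})$. The latter bound extends to minimum-weight triangles, up to logarithmic factors (Vassilevska Williams and Williams, 2013).

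We borrow several ideas. Processing the vertices of a graph in phases is standard in lower bounds for dynamic problems (Abboud and Vassilevska Williams, 2014). Splitting the variables of a formula into groups follows Lincoln et al. (2018). Covering triples of groups by prefixes of lexicographic orders is adapted from Künnemann (2022) and Gorbachev and Künnemann (2023). Our algorithm uses the classical decomposition into subplans (Florian and Klein, 1971; Love, 1973), lower envelopes of lines (Wagelmans et al., 1992) and Monge matrices (Aggarwal and Park, 1993).

### 1.2. Contributions

Section 2 presents the model and shows that, for nonnegative integer data, inventory bounds can be raised above $2C$ at the price of five times as many periods. Section 3 shows how a production plan simulates a small program acting on the residue. Section 4 derives the reductions from minimum-weight triangle (Theorem 1) and from MAX-3-SAT (Theorem 2). Section 5 gives the algorithm for small storage (Theorem 3).

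For a constant bound $S=\rho C$ with $\rho$ fixed, the outcome is as follows.

| Storage ratio | Result |
|---|---|
| $\rho<1$ | Solved in $\mathcal O(T\log^3T)$ operations |
| $1\le\rho\le\infty$ | At least as hard as minimum-weight triangle on $\Theta(T)$ edges |

The case $\rho=\infty$ is the problem of Florian and Klein. Our lower bounds are conditional, and we do not determine the exact exponent for $\rho\ge1$.

## 2. The lot-sizing problem and its inventory bounds

### 2.1. Mathematical model

We write $[|a,b|]$ for the set of integers from $a$ to $b$, and $\mathbf 1[\cdot]$ for an indicator. Period $t\in[|1,T|]$ has a demand $d_t\ge0$, a setup cost $s_t\ge0$, a unit cost $c_t$ and an inventory bound $S_t\in[0,\infty]$. Given an initial inventory $I_0$, the LS-CC-SUB is

$$
\begin{aligned}
\min\ &\sum_{t=1}^T \big(s_t\mathbf 1[x_t>0]+c_tx_t\big)\\
\text{s.t. }\ &I_t=I_{t-1}+x_t-d_t,\qquad 0\le I_t\le S_t,\qquad 0\le x_t\le C\qquad\forall t\in[|1,T|].
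\end{aligned}
$$

A period is *fractional* if $0<x_t<C$. A *batch* is a production of exactly $C$ units.

### 2.2. Simplifying assumptions

Linear holding costs are omitted. Adding to $c_t$ the unit holding costs of periods $t,\dots,T$ accounts for them up to a constant.

An instance is *plain* if $I_0=0$ and its capacity, demands and costs are nonnegative integers. If its bounds are integers or infinite, a feasible plain instance has an integer optimal plan, since fixing the setups leaves a minimum-cost flow problem.

Our reductions are deterministic, run on a word RAM and output plain instances with polynomially bounded numbers. The algorithm of Section 5 accepts real data. We count its comparisons and arithmetic operations, floors included.

### 2.3. Raising the inventory bounds

**Lemma 1.** *Consider a feasible plain instance with integer bounds $S_t$. Let $\lambda\ge1$ be an integer and $r=\lceil\lambda/C\rceil$. One can build in time $\mathcal O(rT)$ a plain instance with the same capacity and $(2r+1)T$ periods, each with a bound of the form $S_t+\lambda$, whose optimal value exceeds the original one by a known constant.*

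*Proof.* Let $\Gamma=1+\sum_t(s_t+Cc_t)$, $D=\sum_td_t$ and $S_0=S_1$. Replace period $t$ by the following periods, in order.

- There are $r$ *supply* periods with zero costs and bound $S_{t-1}+\lambda$. The first has demand $rC-\lambda$ and the others have none.
- The *original* period has demand $d_t$, setup cost $s_t$, unit cost $c_t+\Gamma$ and bound $S_t+\lambda$.
- There are $r$ *drain* periods with setup cost $0$, unit cost $2\Gamma$ and bound $S_t+\lambda$. Their demands are integers of at most $C$ that sum to $\lambda$.

The total demand is $D+rCT$, and the supply periods produce at most $rCT$. Hence an integer plan costs at least $\Gamma(D+1)$ unless every supply period produces a batch, the drain periods produce nothing, and the original periods produce exactly $D$.

Consider a plan of this last kind, and let $I_t$ be the inventory that its original periods would generate in the original instance. During the supply periods, the new inventory rises from $I_{t-1}$ to $I_{t-1}+\lambda$. It equals $I_t+\lambda$ after the original period, and then falls to $I_t$. The plan is thus feasible exactly when $0\le I_t\le S_t$ for all $t$. It costs $\Gamma D$ plus its original cost, which is less than $\Gamma(D+1)$ in total.

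Since costs are nonnegative, some optimal original plan produces exactly $D$. The two optimal values therefore differ by $\Gamma D$. □

Taking $\lambda=2C$ shows that, for such instances, the hypothesis $S_t\ge2C$ cannot lower the exponent of the problem.

## 3. Results on the expressive power of a production plan

### 3.1. Simulating a counter

A *program* acts on an integer counter $p$ that starts at $0$ and must end at a given $N\ge1$. It is a list of instructions with integer parameters, the last of which is a step.

- At $\mathrm{step}(\sigma,\mu)$, where $\sigma\ge0$, one either does nothing or increases $p$ by some $x\ge1$ at cost $\sigma+\mu x$.
- At $\mathrm{toll}(\theta,h)$, where $\theta\in[|1,N|]$, one pays $h$ if $p<\theta$.

The *value* of the program is the minimum cost of an execution. An execution has *margin* $g$ if $\theta-p\ge g$ at every toll where $p<\theta$. Every execution has margin $1$.

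**Lemma 2.** *From a program with $m$ instructions, one can build in linear time a plain instance with $C=2N$, $T\le2m$ and all $d_t\le C$. Its optimal value is a known constant plus the value of the program in each of the following cases:*

*(a) $S_t=C-1$ for all $t$;*

*(b) all tolls have $h\ge0$, some optimal execution has margin $g\in[|1,N|]$, and $S_t\ge C-g$ for all $t$.*

*Proof.* Let $(\theta_k,h_k)$, $k\in[|1,R|]$, be the tolls in order. Put

$$
\pi_k=\sum_{k'>k}h_{k'},\qquad E=\sum_{\text{steps}}(\sigma+C|\mu|)+2R\sum_k|h_k|,\qquad \Gamma=2E+1.
$$

A step becomes one period with setup cost $\sigma$, unit cost $2\Gamma+\mu$ and no demand, except that the last step has demand $N$. Toll $k$ becomes two periods with zero unit cost:

- an *early* period, with demand $\theta_k$ and setup cost $3N\Gamma+\pi_k+h_k$;
- a *late* period, with demand $C-\theta_k$ and setup cost $3N\Gamma+\pi_k$.

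All costs are nonnegative.

An execution defines a *canonical* plan. Each step period produces the increase of the counter. For toll $k$, one batch is produced, in the early period if $p<\theta_k$ and in the late period otherwise. The inventory equals $p$ between instructions. After an early period it is $p+C-\theta_k$ or $p-\theta_k$, respectively. With margin $g\le N$ it therefore stays in $[0,C-g]$. The plan costs

$$
\Gamma(3NR+2N)+\sum_k\pi_k+(\text{cost of the execution}).
$$

This proves the upper bound in both cases.

For the lower bound, drop the inventory bounds in case (b), and take an integer optimal plan. Suppose that it has $\nu$ setups in toll periods and produces $y$ units in step periods. Its cost is within $E$ of $\Gamma(3N\nu+2y)$, and meeting the total demand requires $2N\nu+y\ge2NR+N$.

If $\nu>R$, then $3N\nu+2y\ge3NR+3N$. If $\nu=R-j$ with $j\ge0$, then $y\ge N+2Nj$ and $3N\nu+2y\ge3NR+2N+Nj$. So the integer $3N\nu+2y$ exceeds $3NR+2N$ unless $\nu=R$ and $y=N$. As $\Gamma>2E$, comparison with a canonical plan forces $\nu=R$ and $y=N$. The $R$ lots of the toll periods must then be batches.

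The cumulative production $p$ of the step periods now defines an execution. Let $e_k$ and $l_k$ count the batches produced up to the early and the late period of toll $k$. The inventories in these periods are

$$
(e_k-k+1)C+p-\theta_k\qquad\text{and}\qquad(l_k-k)C+p.
$$

They are nonnegative, so $e_k\ge k-1+\mathbf 1[p<\theta_k]$ and $l_k\ge k$.

In case (a), both inventories are below $C$. Equality then holds and the plan is canonical. In case (b), the $k$-th batch is produced no later than in the canonical plan. The setup costs of toll periods do not increase over time, so the plan costs at least as much as the canonical one. □

Nonnegative tolls are enough to give arbitrary prices to chosen values of the counter.

**Lemma 3.** *Let $1\le\theta_1<\dots<\theta_r\le N$ and $\varphi(\theta_1),\dots,\varphi(\theta_r)$ be integers, and let $M\ge\max_k|\varphi(\theta_k)|$ be an integer. There are integers $h_k\ge0$ and $\kappa$ such that*

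$$
\Phi(p)=2Mp+\sum_{k=1}^rh_k\mathbf 1[p<\theta_k]
$$

*equals $\kappa+\varphi(\theta_k)$ at each $\theta_k$, and is at least $\kappa+M$ at all other points of $[|0,N|]$.*

*Proof.* Put $\theta_0=0$ and $\varphi(\theta_0)=M$, and let

$$
h_k=2M(\theta_k-\theta_{k-1})+\varphi(\theta_{k-1})-\varphi(\theta_k)\ge0.
$$

Then $\Phi(\theta_k)-\Phi(\theta_{k-1})=\varphi(\theta_k)-\varphi(\theta_{k-1})$. With $\kappa=\Phi(0)-M$, we get $\Phi(\theta_k)=\kappa+\varphi(\theta_k)$ for all $k\in[|0,r|]$. At any other integer, $\Phi$ exceeds its value at the preceding $\theta_k$ by at least $2M$. □

### 3.2. Searching the rows of a table

A *table* has rows $[|1,A|]$, *left* columns $[|1,n|]$ and *right* columns $[|2n+1,3n|]$. Only some cells are *entries*, and an entry $(a,y)$ has an integer weight $v(a,y)$. Every row has at least one left entry and one right entry.

The table comes with a list of operations with integer parameters, containing at least one offer:

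- $\mathrm{charge}(a,\theta,h)$, where $a$ is a row and $\theta\in[|1,3n+1|]$;
- $\mathrm{offer}(w,\mu)$.

A *choice* consists of an offer, a row $a$, and a left entry $y$ and a right entry $z$ of that row. Its value is

$$
w+\mu(z-y)+v(a,y)+v(a,z)+\sum h,\tag{1}
$$

where the sum runs over the charges $(a,\theta,h)$ that precede the offer and satisfy $y<\theta\le z$. The *value* of the table is the minimum of (1). Its *size* is the number of entries and operations.

Each offer applies to all rows at once. This is the source of hardness.

**Lemma 4.** *From a table of size $m$, one can build in time $\mathcal O(m\log m)$ a program with $\mathcal O(m)$ instructions and $N=4n(A+1)$, whose value is a known constant plus that of the table. Suppose moreover that every charge has $h\ge0$ and $\theta=2n+1$, and that all right entries lie in column $2n+1$. Then all tolls are nonnegative and some optimal execution has margin $n$.*

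*Proof.* Cell $(a,y)$ is represented by the counter value $4na+y$. Set

$$
\Omega=1+\sum_{\text{entries}}|v|+\sum_{\text{offers}}(|w|+N|\mu|)+2\sum_{\text{charges}}|h|,\qquad\Lambda=2\Omega,\qquad M=\Lambda(A+3).
$$

The *middle part* of the program copies the list of operations. A charge becomes $\mathrm{toll}(4na+\theta,h)$ and an offer becomes $\mathrm{step}(\Lambda+w,\mu)$. Let $H(p)$ be the sum of $h$ over the middle tolls whose threshold exceeds $p$. For left and right entries respectively, define

$$
\varphi(4na+y)=v(a,y)-\Lambda a,\qquad\varphi'(4na+z)=v(a,z)+\Lambda a-H(4na+z).
$$

Both are at most $\Lambda A+\Omega$ in absolute value. Lemma 3 gives $\Phi,\kappa$ and tolls $(\theta_k,h_k)$ for $\varphi$, and likewise $\Phi',\kappa'$ and tolls for $\varphi'$.

The *first part* consists of the pairs $\mathrm{step}(0,2M)$, $\mathrm{toll}(\theta_k,h_k)$ in decreasing order of $\theta_k$. An execution that leaves this part with counter $p$ pays at least $\Phi(p)$, because the counter never exceeded $p$. For $p=\theta_k$, equality is attained by staying at $0$ until the step just before toll $k$, and then moving to $\theta_k$.

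The *last part* consists of the tolls for $\varphi'$, followed by $\mathrm{step}(0,-2M)$. An execution that enters it with counter $p'$ pays exactly $\Phi'(p')-2MN$.

Subtract the constant $\kappa+\kappa'-2MN$ from all costs. Consider an execution whose middle part goes from $p$ to $p'$ and increases the counter $\nu$ times. This part costs more than $\Lambda\nu-\Omega$. If $p$ is not a left entry or $p'$ is not a right entry, the total is at least

$$
M-(\Lambda A+\Omega)-\Omega=2\Lambda>\Lambda+\Omega.
$$

Otherwise $p=4na+y$ and $p'=4na'+z$, with $a'\ge a$ and $\nu\ge1$. When the first part is executed optimally, the total is $\Lambda(\nu+a'-a)+\xi$. Here $\xi$ collects the two weights, the term $-H(p')$, the middle tolls paid, and $w+\mu x$ for each offer used. Thus $|\xi|<\Omega$. If $\nu+a'-a\ge2$, the total again exceeds $\Lambda+\Omega$.

There remains the case $\nu=1$ and $a'=a$, where the total is below $\Lambda+\Omega$. The middle tolls paid amount to $H(p')$ plus the tolls that precede the increase and have a threshold in $(p,p']$. Such thresholds come only from row $a$. Hence $\xi$ is the value (1) of the corresponding choice. Every choice arises in this way, so the optimum is $\Lambda$ plus the value of the table.

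Under the additional hypothesis, all tolls are nonnegative. In the optimal execution just described, the tolls of the first part apply only at counter $0$, and their thresholds exceed $4n$. All later thresholds have the form $4na''+2n+1$. The counter is then either such a number or $4na+y$ with $y\le n$. The margin is therefore at least $n$. □

## 4. Lower bounds for large inventory bounds

### 4.1. Reduction from minimum-weight triangle

**Theorem 1.** *Let $G$ be a tripartite graph with parts $V_1,V_2,V_3$, with $m$ edges and integer edge weights in $[0,W]$. Put $\varepsilon=1/(8|V_1|+8)$. In time $\mathcal O(m\log m)$, one can build a plain instance with $T=\mathcal O(m)$ and numbers polynomial in $m$ and $W$ that has the following property. For any inventory bounds $S_t\ge(1-\varepsilon)C$, finite or not, its optimal value determines whether $G$ has a triangle and, if so, the minimum weight of one.*

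*Proof.* Delete the vertices of $V_1$ that lack a neighbour in $V_2$ or in $V_3$, and then all isolated vertices. We may assume that $V_1$ is nonempty and that some edge joins $V_2$ and $V_3$, since otherwise there is no triangle. Write $V_1=[|1,A|]$, $V_2=[|1,n|]$ and $V_3=[|1,n'|]$. Let $e(\cdot,\cdot)$ denote edge weights, and put $Q=3W+1$.

For $a\in V_1$ and $b\in V_3$, let $b'$ be the first neighbour of $a$ in $V_3$ with $b'\ge b$, and put $o_a(b)=Qb'+e(a,b')$. If there is no such neighbour, put $o_a(b)=Q(n'+1)$. The function $o_a$ is nondecreasing, and it changes between $b$ and $b+1$ only if $b$ is adjacent to $a$. Moreover, $o_a(b)-Qb$ equals $e(a,b)$ if $a$ and $b$ are adjacent, and is at least $Q$ otherwise.

Row $a$ has a left entry of weight $e(a,y)+Qy^2$ for each neighbour $y\in V_2$. It has a single right entry, in column $2n+1$, of weight $o_a(1)$. For $b=1,\dots,n'$, we list:

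1. for each neighbour $y^*\in V_2$ of $b$, an offer with $\mu=2Qy^*$ and $w=e(b,y^*)-Qb+Q{y^*}^2-\mu(2n+1)$;
2. if $b<n'$, for each neighbour $a\in V_1$ of $b$, $\mathrm{charge}\big(a,\,2n+1,\,o_a(b+1)-o_a(b)\big)$.

The table has size $\mathcal O(m)$. By (1), choosing the offer of edge $(b,y^*)$ with the left entry $(a,y)$ has value

$$
e(a,y)+e(b,y^*)+\big(o_a(b)-Qb\big)+Q(y-y^*)^2.
$$

All four terms are nonnegative. If $y=y^*$ and $a$ is adjacent to $b$, the value is the weight of the triangle $\{a,y,b\}$, which is at most $3W$. Otherwise it is at least $Q>3W$.

Apply Lemma 4, and then Lemma 2(b) with $g=n$. Since $C=8n(A+1)$, we have $C-g\le(1-\varepsilon)C$. □

An arbitrary graph is made tripartite by taking three copies of its vertex set. This gives the following consequence.

**Corollary 1.** *Fix $\rho\in[1,\infty]$ and $\alpha>1$. Suppose that plain instances with $S_t=\rho C$ and polynomially bounded numbers can be solved in time $\mathcal O(T^\alpha)$. Then minimum-weight triangle with polynomially bounded weights can be solved in time $\mathcal O(m^\alpha)$, and hence in time $\mathcal O(n^{2\alpha})$ on $n$ vertices.*

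The strong triangle conjecture thus forces $\alpha\ge4/3$. The reduction is combinatorial, so the BMM conjecture forces $\alpha\ge3/2$ for combinatorial algorithms. Any $\alpha<1.489$ would improve the bound $n^{2.979}$ quoted in Section 1.1.

### 4.2. Reduction from MAX-3-SAT

A finite inventory bound also permits negative charges. We use them to obtain a second barrier, which does not rest on the difficulty of triangle problems.

**Theorem 2.** *Fix an integer $\rho\ge1$ and $\alpha>1$. Suppose that plain instances with $S_t=\rho C$ and polynomially bounded numbers can be solved in time $\mathcal O(T^\alpha)$. Then MAX-3-SAT on $\nu$ variables can be solved in time $2^{5\alpha\nu/7}\mathrm{poly}(\nu)$.*

*Proof.* Pad $\nu$ to a multiple of $7$ and put $k=2^{\nu/7}$. Split the variables into two groups of size $2\nu/7$ and three groups of size $\nu/7$. Their assignments are indexed by $a,b\in[|1,k^2|]$ and $i,j,l\in[|1,k|]$.

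A clause meets at most three groups. These either omit $a$, omit $b$, or consist of $a$, $b$ and at most one other group. The number of violated clauses can therefore be written

$$
f_1(a,b,i)+f_2(a,b,j)+f_3(a,b,l)+f_4(a,i,j,l)+f_5(b,i,j,l).\tag{2}
$$

Each function has $k^5$ values, all in $[|0,W|]$, where $W$ is the number of clauses. We build a table of size $\mathcal O(k^5)$ whose value is the minimum of (2).

Put $u=4k^3$, $n=ku$, $Q=5W+1$ and $\Pi=Q(2un+1)$. Each row $a\in[|1,k^2|]$ has entries in the columns

$$
y(b,j)=3kb+j\le u,\qquad z(l,b)=2n+lu-3kb,
$$

with respective weights $f_2(a,b,j)+Qy(b,j)^2$ and $f_3(a,b,l)+Q(3kb)^2$. Column $z(l,b)$ lies in *block* $l$, which is the interval $[|2n+(l-1)u+1,\,2n+lu|]$.

Two charges add any integer $h$ to all entries of row $a$ in an interval of columns. For a left interval $[|y_1,y_2|]$, use $(a,y_2+1,h)$ and $(a,y_1,-h)$. For a right interval $[|z_1,z_2|]$, use $(a,z_1,h)$ and $(a,z_2+1,-h)$. Two more charges undo the addition.

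For each $i$ in turn, list the following operations.

1. For all $a$ and $b$, add $f_1(a,b,i)$ to the columns $y(b,1),\dots,y(b,k)$ of row $a$.
2. For each pair $(j,l)$ in turn:
   - in each row $a$, add $f_4(a,i,j,l)+\Pi$ to all right columns and $-\Pi$ to block $l$;
   - for each $b$, with $y^*=y(b,j)$, make an offer with $\mu=2Qy^*$ and $w=f_5(b,i,j,l)+2Q{y^*}^2-Qj^2-\mu(2n+lu)$;
   - undo the additions made for $(j,l)$.
3. Undo the additions of item 1.

There are $2k^5$ entries and $\mathcal O(k^5)$ operations. Choose the offer of $(i,j,l,b)$ with row $a$ and columns $y=y(b',j')$ and $z(l',b'')$. By (1), the value is

$$
\begin{aligned}
&f_1(a,b',i)+f_2(a,b',j')+f_3(a,b'',l')+f_4(a,i,j,l)+f_5(b,i,j,l)\\
&\quad+Q(y-y^*)^2+Q\big((3kb''-y^*)^2-j^2\big)+\big(\mu u(l'-l)+\Pi\,\mathbf 1[l'\ne l]\big).
\end{aligned}
$$

The last three terms vanish when $(b',j')=(b,j)$, $b''=b$ and $l'=l$, respectively. Otherwise each is at least $Q$. This is clear for the first. For the second, $|3kb''-y^*|\ge2k$ and $j\le k$. For the third, $|\mu u(l'-l)|\le2Qun$. Since $Q>5W$, the value of the table is the minimum of (2).

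Lemmas 4 and 2(a) give an instance with $\mathcal O(k^5)$ periods and $S_t=C-1$. Lemma 1 with $\lambda=(\rho-1)C+1$ raises all bounds to $\rho C$. Solving the resulting instance takes time $\mathcal O(k^{5\alpha})$. □

Any $\alpha<1.344$ would thus improve the bound $2^{0.9601\nu}$ quoted in Section 1.1.

Both theorems apply with $\rho=2$, which is within Spitzer's setting. That paper also normalises its instances so that $d_t\le C$ and every bound is attainable, by its inequalities (10)–(12). Our instances with $S_t=2C$ meet these conditions after a small change: set $I_0=C$ and prepend two periods with demands $0$ and $C$ and prohibitive setup costs.

## 5. Dynamic resolution for small inventory bounds

We now assume that $S_t\le(1-\varepsilon)C$ for all $t$, where $0<\varepsilon<1$.

### 5.1. Subplans and cells

Let $X_t=\sum_{\tau\le t}x_\tau$ and $D_t=\sum_{\tau\le t}d_\tau-I_0$. Put $L_0=U_0=0$ and, for $t\ge1$,

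$$
L_t=\max\Big\{0,\ \max_{\tau\ge t}\big(D_\tau-(\tau-t)C\big)\Big\},\qquad U_t=D_t+S_t.
$$

A plan with $0\le x_t\le C$ is feasible exactly when $L_t\le X_t\le U_t$ for all $t$. If $L_1>C$ or some $L_t>U_t$, the instance is infeasible. Otherwise $X=L$ is feasible, and

$$
0\le L_t-L_{t-1}\le C,\qquad0\le U_t-L_t\le(1-\varepsilon)C.\tag{3}
$$

An *anchor* is a state $X_t\in\{L_t,U_t\}$ with $t\in[|0,T|]$. We write it $(t,r)$, where $r=X_t\bmod C$ is its *residue*. A *subplan* is a feasible production sequence from an anchor to a later anchor with at most one fractional period.

The objective is concave, so some optimal plan is a vertex of the feasible polytope. Let $t$ be a fractional period of a vertex, and let $t'$ be the next one, or $T+1$ if there is none. One of $X_t,\dots,X_{t'-1}$ is an anchor, since otherwise they could all be shifted slightly in either direction. An optimal plan is therefore a chain of subplans from $(0,0)$, followed by a possibly empty sequence without fractional periods.

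Put $K=\lceil1/\varepsilon\rceil$ and $\Delta=C/K$. For $q\in[|0,K-1|]$, *cell* $q$ is the set of residues $[q\Delta,(q+1)\Delta)$. Let $k_q(t)$ be the least integer $k$ with $kC+(q+1)\Delta>L_t$.

**Lemma 5.** *If $r$ lies in cell $q$ and $r+kC\in[L_t,U_t]$ for an integer $k$, then $k=k_q(t)$. Moreover, $k_q(t)-k_q(t-1)\in\{0,1\}$, and for fixed $t$ the numbers $k_q(t)$ take at most two values.*

*Proof.* We have $kC+(q+1)\Delta>L_t$, so $k\ge k_q(t)$. If $k>k_q(t)$, then

$$
r+kC\ge q\Delta+k_q(t)C+C>L_t-\Delta+C\ge U_t,
$$

a contradiction. The other claims follow from (3) and the formula $k_q(t)=\lfloor(L_t-(q+1)\Delta)/C\rfloor+1$. □

Let $Z_q(t)=[L_t-k_q(t)C,\,U_t-k_q(t)C]$. A residue of cell $q$ is *alive* at time $t$ if it lies in $Z_q(t)$. The residue of an anchor of time $t$ in cell $q$ is an endpoint of $Z_q(t)$.

By Lemma 5, all living residues of a cell need their batches in the same periods. Keeping such a residue from time $i$ to time $j$ costs $P_q(j)-P_q(i)$, where

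$$
P_q(t)=\sum_{\tau=1}^t\big(k_q(\tau)-k_q(\tau-1)\big)(s_\tau+Cc_\tau).
$$

An anchor $(i,r)$ is a *source* for period $t$ if $i<t$ and $r$ is alive throughout $[|i,t-1|]$. An anchor $(j,r')$ is a *target* for period $t$ if $t\le j$ and $r'$ is alive throughout $[|t,j|]$. For a given anchor, each of these conditions defines an interval of periods.

A subplan with fractional period $t$ joins a source $(i,r)$ for $t$, in some cell $p$, to a target $(j,r')$ for $t$, in some cell $q$. It produces

$$
x_t=r'-r+\big(k_q(t)-k_p(t-1)\big)C
$$

and costs

$$
P_p(t-1)-P_p(i)+s_t+c_tx_t+P_q(j)-P_q(t).\tag{4}
$$

The quantity $x_t$ lies in $[0,C]$ in the two cases

$$
r\le r'\ \text{ and }\ k_p(t-1)=k_q(t),\qquad\text{or}\qquad r\ge r'\ \text{ and }\ k_p(t-1)=k_q(t)-1.\tag{5}
$$

It lies in $(0,C)$ exactly when one of them holds with $r\ne r'$. Every triple satisfying (5) thus gives a subplan of cost at most (4), with equality when $t$ is fractional.

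### 5.2. Ordering the sources and targets

Cells settle the comparison of $r$ and $r'$ in (5) when $p\ne q$. We now refine them to handle the case $p=q$.

Build a balanced binary tree whose nodes are intervals of periods and whose leaves are single periods. Store each anchor as a source at the $\mathcal O(\log T)$ maximal nodes contained in its source interval, and likewise as a target. For a node $u=[|t_1,t_2|]$, define

$$
Y_q(u)=\bigcap_{t_1\le\tau<t_2}Z_q(\tau),
$$

with $Y_q(u)=\mathbb R$ at a leaf. These intervals shrink from a node to its parent.

Split the anchors of cell $q$ stored at $u$ into two *groups*. An anchor is *low* if $u$ is the root, or if $u$ has a parent $u'$ for which $Y_q(u')$ is empty or $r\le\min Y_q(u')$. Otherwise it is *high*.

For a period $t$, list the groups of the nodes containing $t$ by increasing cell. Within a cell, list the low groups from the leaf up to the root, and then the high groups from the root down to the leaf. This list has $\mathcal O(K\log T)$ groups. Every source for $t$ and every target for $t$ is stored as such in exactly one of them.

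**Lemma 6.** *In the list of period $t$, every residue of a group is at most every residue of a later group.*

*Proof.* It suffices to treat one cell $q$. We claim that a residue $r$ stored at $u=[|t_1,t_2|]$ lies in $Y_q(u)$ and, if $u$ has a parent $u'=[|t_1',t_2'|]$, is not interior to $Y_q(u')$. The first statement follows from the definitions of a source and a target. For the second, recall that $u'$ is not contained in the source or target interval concerned.

Consider a source $(i,r)$. If $i\ge t_1'$, then $i\in[|t_1',t_2'-1|]$, and $r$ is an endpoint of $Z_q(i)\supseteq Y_q(u')$. Otherwise $r$ fails to be alive at some time in $[|t_2,t_2'-1|]$, so $r\notin Y_q(u')$.

Consider a target $(j,r)$. If $j<t_2'$, then $j\in[|t_1',t_2'-1|]$, and $r$ is an endpoint of $Z_q(j)\supseteq Y_q(u')$. Otherwise $r$ fails to be alive at some time in $[|t_1',t_1-1|]$, so $r\notin Y_q(u')$. This proves the claim.

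All residues stored at proper ancestors of $u$ lie in $Y_q(u')$. If this interval is empty, there are no such residues and the high group of $u$ is empty. If it is nonempty, the low residues of $u$ are at most its minimum and the high residues are at least its maximum. This gives the stated order. □

### 5.3. Computing the optimal chain

Let $F(j,r')$ be the minimum cost of a chain of subplans from $(0,0)$ to the anchor $(j,r')$. We compute it from three kinds of candidates.

**Source and target in different groups.** For a group $G$ of cell $p$ at node $u$, and for $t\in u$, let

$$
m_G(t)=\min\big\{F(i,r)-P_p(i)-c_tr:\ (i,r)\text{ a source in }G\big\}.\tag{6}
$$

For a group $H$ of cell $q$ in the list of $t$, let

$$
b_H(t)=s_t-P_q(t)+\min_G\Big\{m_G(t)+P_p(t-1)+c_t\big(k_q(t)-k_p(t-1)\big)C\Big\}.\tag{7}
$$

Here $G$ ranges over the earlier groups whose cell $p$ has $k_p(t-1)=k_q(t)$, and over the later groups with $k_p(t-1)=k_q(t)-1$. Empty minima are $+\infty$. If $H$ belongs to node $u$, each of its targets $(j,r')$ receives the candidate

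$$
P_q(j)+\min_{t\in u}\big(b_H(t)+c_tr'\big).\tag{8}
$$

By Lemma 6, all triples involved satisfy (5), and every fractional subplan between two different groups is involved.

**Source and target in the same group.** For a group of cell $q$ at node $u$, define

$$
\begin{aligned}
g^+(x)&=\min\{s_t+c_tx:\ t\in u,\ k_q(t)=k_q(t-1)\},\\
g^-(x)&=\min\{c_tx:\ t\in u,\ k_q(t)=k_q(t-1)+1\}.
\end{aligned}
$$

Sort the members of the group by residue, breaking ties arbitrarily. By (4) and (5), a source $(i,r)$ gives a target $(j,r')$ the candidate

$$
F(i,r)-P_q(i)+g^{\pm}(r'-r)+P_q(j),\tag{9}
$$

with $g^+$ if the source comes first and $g^-$ otherwise. Infinite candidates are ignored.

**No fractional period.** Such a subplan keeps its residue, and by Lemma 5 it passes through every intermediate anchor with that residue. It suffices to give $(j,r)$ the candidate

$$
F(i,r)+P_q(j)-P_q(i),\tag{10}
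$$

where $(i,r)$ is the preceding anchor with the same residue, provided that $r$ is alive throughout $[|i,j|]$.

---

**Algorithm 1** Dynamic resolution for small inventory bounds

Set $F(0,0)\leftarrow0$ and all other values of $F$ to $+\infty$. Each candidate replaces the current value of $F$ if it is smaller.

**for** $t=1,\dots,T$ **do**

1. For each group of each node starting at $t$, compute (6) for all periods of the node, and apply the candidates (9).
2. Compute (7) for all groups in the list of $t$.
3. For each group of each node ending at $t$, apply the candidates (8).
4. Apply the candidates (10) to the anchors of time $t$.

**return** the minimum of $F(i,r)+P_q(T)-P_q(i)$ over the anchors $(i,r)$ whose residue is alive throughout $[|i,T|]$, where $q$ is the cell of $r$.

---

**Theorem 3.** *If $S_t\le(1-\varepsilon)C$ for all $t$, the LS-CC-SUB can be solved deterministically in $\mathcal O(\varepsilon^{-1}T\log^2T+T\log^3T)$ operations.*

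*Proof.* We show by induction that all anchors of time at most $t$ have their correct values after iteration $t$. Sources stored at a node starting at $t$ have time less than $t$, so item 1 uses correct values. A target of time $j$ is stored only at nodes ending at or before $j$, so it has received all its candidates by the end of iteration $j$. Every finite candidate is at least the cost of some chain. Conversely, we may split subplans at intermediate anchors, after which the last subplan of an optimal chain is examined with its exact cost. This completes the induction.

The returned value is optimal by the decomposition of Section 5.1. Recording the minimisers recovers a plan.

We now count operations. The numbers $k_q(t)$ and $P_q(t)$ take $\mathcal O(KT)$ operations. So do trees, one per cell, for range maxima and minima of the endpoints of $Z_q(t)$. Binary search then gives all source and target intervals in $\mathcal O(T\log^2T)$ operations.

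Summed over all groups, the number of stored anchors is $\mathcal O(T\log T)$, and the number of periods of the corresponding nodes is $\mathcal O(KT\log T)$. A lower envelope of $\ell$ lines is built in $\mathcal O(\ell\log\ell)$ operations and evaluated in $\mathcal O(\log\ell)$. Computing (6) and (8) and building all functions $g^\pm$ therefore takes $\mathcal O(KT\log^2T)$ operations.

By Lemma 5, $k_p(t-1)$ takes at most two values. All numbers (7) for one period thus follow from a forward and a backward scan of the list, each keeping two running minima. This takes $\mathcal O(KT\log T)$ operations in total. The candidates (10) take $\mathcal O(T\log T)$ operations.

Finally, consider (9) for a group with $\ell$ members, and split the sorted group into two halves. The candidates from the sources of one half to the targets of the other form a matrix that involves only one of $g^+$ and $g^-$. Discard this matrix if that function is infinite, and discard the sources with $F=+\infty$. The function is concave, so the matrix is Monge once the order of the sources is reversed. The best source for every target is then found with $\mathcal O(\ell)$ evaluations (Aggarwal et al., 1987).

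Recursing within both halves covers all pairs with $\mathcal O(\ell\log\ell)$ evaluations, each of cost $\mathcal O(\log T)$. Over all groups, this is $\mathcal O(T\log^3T)$. □

Theorem 1 limits the dependence on $\varepsilon$. On an $n$-vertex graph, it gives $T=\mathcal O(n^2)$ and $\varepsilon=\Theta(1/n)$.

**Corollary 2.** *Let $\beta\ge0$. Suppose that, for all $\varepsilon$, plain instances with $S_t\le(1-\varepsilon)C$ and polynomially bounded numbers can be solved in time $T^{1+o(1)}\varepsilon^{-\beta}$. Then minimum-weight triangle with polynomially bounded weights can be solved in time $n^{2+\beta+o(1)}$.*

Under the BMM conjecture, the exponent $\beta=1$ of Theorem 3 is therefore optimal among combinatorial algorithms that are near-linear in $T$.

## References

Abboud, A. and Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. *FOCS 2014*, 434–443.

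Aggarwal, A., Klawe, M., Moran, S., Shor, P., and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208.

Aggarwal, A. and Park, J. (1993). Improved algorithms for economic lot size problems. *Operations Research*, 41(3):549–571.

Akbalik, A., Penz, B., and Rapine, C. (2015). Capacitated lot sizing problems with inventory bounds. *Annals of Operations Research*, 229:1–18.

Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. (2026). Finding hypercliques faster than brute force. arXiv:2611.05082.

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon, N., Yuster, R., and Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica*, 17:209–223.

Bringmann, K. and Gorbachev, E. (2026). Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

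Chan, T. M., Itakura, R., Ma, Z., and Yu, Y. (2026). The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.

Dey, S. S. and Shah, P. (2021). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965.

Fischer, N. (2026). The hyperclique hypothesis is false. arXiv:2611.03880.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Gorbachev, E. and Künnemann, M. (2023). Combinatorial designs meet hypercliques: Higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$. *SoCG 2023*.

Künnemann, M. (2022). A tight (non-combinatorial) conditional lower bound for Klee's measure problem in 3D. *FOCS 2022*.

Lincoln, A., Vassilevska Williams, V., and Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. *SODA 2018*.

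Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science*, 20(3):313–318.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Spitzer, V. An $\mathcal O(T^3)$ algorithm for the lot-sizing problem with constant capacities and large inventory bounds. Preprint.

van Hoesel, C. P. M. and Wagelmans, A. (1996). An $\mathcal O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42:142–150.

Vassilevska Williams, V. and Williams, R. (2013). Finding, minimizing, and counting weighted subgraphs. *SIAM Journal on Computing*, 42(3):831–854.

Vassilevska Williams, V. and Williams, R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5):27.

Wagelmans, A., van Hoesel, S., and Kolen, A. (1992). Economic lot sizing: An $\mathcal O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research*, 40:145–156.

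Wolsey, L. (2006). Lot-sizing with production and delivery time windows. *Mathematical Programming*, 107:471–489.
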